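# A Short Convergence Proof for the Alpha-Beta HMM: Monotonicity and a Downward Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the $\alpha\beta$-HMM filter of Sui, Pu, Shao, Leng and Vlaski rests on one theorem: from any initial condition, the reference dynamical system approaches a unique fixed point, and its $L_\infty$ distance to that point shrinks by an explicit factor at every step. This note proves the theorem from a monotonicity property and one scalar derivative, without case distinctions. The only outside result used is Banach's fixed-point theorem. The factor obtained is never larger than the original one, and it does not depend on the initial condition, the step size or the data. Short proofs of the accompanying bounds on the limiting belief and the error probability are also given.

## I. Introduction

A filter that tracks a changing state must discard old evidence at a controlled rate. The $\alpha\beta$-HMM of Sui et al. [1] does so with two parameters, an exit probability $\alpha$ and a likelihood exponent $\beta$. Its log-belief ratios follow a nonlinear random recursion, and replacing the random input by its mean gives a deterministic *reference system*. The main result of [1], Theorem 1 there, bounds the rate at which this system converges.

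The route taken in [1] has three stages. One lemma establishes contraction on the non-positive orthant, and a second gives an implicit formula for the fixed point. The theorem then covers arbitrary initial conditions, with a rate that deteriorates as the starting point moves away from the orthant. This description is based on the main text of [1], since the supplement containing its detailed proofs was not available to me. I know of no other proof of the theorem.

Two lines of earlier work are close to the present argument. The first is Birkhoff's theorem that positive matrices contract Hilbert's projective metric [2], which Atar and Zeitouni applied to filtering [3]; see [4] for a recent account. The constant $\kappa$ below is the Birkhoff coefficient of the equal-exit matrix, and the scalar maximization that produces it is the familiar two-state calculation of that theory. Exponential convergence at rate $\kappa$ is therefore classical. However, converting Hilbert's metric to the $L_\infty$-norm costs a factor of two, so this conversion does not give the step-by-step inequality of [1] (see Remark 1).

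The second line derives contraction from order. Blackwell [5] observed that a monotone map that discounts constant shifts is an $L_\infty$ contraction; related results appear in [6] and [7]. The prediction map here is not globally monotone, so the criterion does not apply as it stands. The observation of this note is that Blackwell's argument still works if the shifts are made *downward*. When one of two points is non-positive, both shifted points are non-positive, and there the required comparison holds.

The contributions are as follows:

- Section III-A proves the convergence theorem of [1] in full, with an improved rate. One inequality gives existence, uniqueness and the rate. No formula for the fixed point is needed, and points outside the orthant need no separate treatment.
- Sections III-B and IV recover the other two theorems of [1]. They are not used in the main proof. They record a necessary proviso for one belief bound and give an explicit $O(\alpha)$ estimate for the error probability.

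## II. Problem Setup

### A. Notation

Random quantities are in boldface, vector inequalities are coordinatewise, and $\mathbb{1}$ is the all-ones vector in $\mathbb{R}^{M-1}$. The indices $m,n$ range over $1,\ldots,M-1$. Throughout, $M\ge2$, $0<\alpha<1/M$ and $\beta>0$. Put

$$
K=\frac{1-\alpha M+\alpha}{\alpha}>1,\qquad
\kappa=\frac{K-1}{K+1}=1-\frac{2\alpha}{1-\alpha M+2\alpha}\in(0,1),\qquad
S(x)=\sum_n e^{x_n}.
\tag{1}
$$

### B. The Filter and Its Reference System

The states are $\theta_0,\ldots,\theta_{M-1}$, and $\theta_0$ is the true one. Starting from a fixed, strictly positive prior, the filter processes i.i.d. observations $\boldsymbol\xi_i$ by the rule

$$
\boldsymbol\mu_i(\theta)\propto\big((1-\alpha M)\boldsymbol\mu_{i-1}(\theta)+\alpha\big)L^\beta(\boldsymbol\xi_i|\theta).
$$

Define the log-belief ratios and log-likelihood ratios

$$
\boldsymbol x_{m,i}=\log\frac{\boldsymbol\mu_i(\theta_m)}{\boldsymbol\mu_i(\theta_0)},\qquad
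\boldsymbol\ell_{m,i}=\log\frac{L(\boldsymbol\xi_i|\theta_m)}{L(\boldsymbol\xi_i|\theta_0)}.
$$

**Assumption 1 (Identifiability).** As in [1], each $d_m=-\mathbb E[\boldsymbol\ell_{m,i}]$ is finite and positive.

Write $d=(d_m)_m$, $\underline d=\min_m d_m$ and $\overline d=\max_m d_m$. A belief $\mu$ with log-ratio vector $x$ satisfies $1/\mu(\theta_0)=1+S(x)$. Dividing numerator and denominator by $\alpha\mu(\theta_0)$ therefore gives

$$
\log\frac{(1-\alpha M)\mu(\theta_m)+\alpha}{(1-\alpha M)\mu(\theta_0)+\alpha}
=\log\frac{1+(K-1)e^{x_m}+S(x)}{K+S(x)}\triangleq F_m(x).
\tag{2}
$$

Thus the filter obeys

$$
\boldsymbol x_i=F(\boldsymbol x_{i-1})+\beta\boldsymbol\ell_i,
\tag{3}
$$

and its reference system is

$$
\hat x_i=F(\hat x_{i-1})-\beta d.
\tag{4}
$$

## III. Steady State Analysis of the Reference System

### A. Convergence Rate

The following lemma requires only one of its two points to be non-positive.

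**Lemma 1.** For every $x\in\mathbb R^{M-1}$ and every $z\le0$,

$$
\|F(x)-F(z)\|_\infty\le\kappa\|x-z\|_\infty .
$$

*Proof.* **Monotonicity.** We first show that

$$
u\le v\ \text{ and }\ u\le0\quad\Longrightarrow\quad F(u)\le F(v).
\tag{5}
$$

Indeed, $1-e^{u_m}\ge0$ and $S(u)\le S(v)$, so (2) gives

$$
\frac{1-e^{F_m(u)}}{K-1}=\frac{1-e^{u_m}}{K+S(u)}
\ge\frac{1-e^{u_m}}{K+S(v)}
\ge\frac{1-e^{v_m}}{K+S(v)}=\frac{1-e^{F_m(v)}}{K-1}.
$$

**Shifts.** Next, for every $u\in\mathbb R^{M-1}$ and $r\ge0$,

$$
F(u)\le F(u-r\mathbb 1)+\kappa r\mathbb 1.
\tag{6}
$$

To see this, take any point $y$ and put $S=S(y)$ and $A=(K-1)e^{y_m}+S$. Since $A\le KS$ and $S+1/S\ge2$,

$$
\frac{\mathrm d}{\mathrm dt}F_m(y+t\mathbb 1)\Big|_{t=0}
=\frac{A}{1+A}-\frac{S}{K+S}
\le\frac{KS}{1+KS}-\frac{S}{K+S}
=\frac{K^2-1}{K^2+1+K(S+1/S)}\le\kappa .
\tag{7}
$$

Integrating from $u-r\mathbb 1$ to $u$ gives (6).

**Comparison.** Let $r=\|x-z\|_\infty$. Then $x-r\mathbb 1\le z$ and $z-r\mathbb 1\le x$. Both shifted points lie below $z$, so both are non-positive. By (6) and then (5),

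$$
\begin{aligned}
F(x)&\le F(x-r\mathbb 1)+\kappa r\mathbb 1\le F(z)+\kappa r\mathbb 1,\\
F(z)&\le F(z-r\mathbb 1)+\kappa r\mathbb 1\le F(x)+\kappa r\mathbb 1.\qquad\blacksquare
\end{aligned}
$$

The main theorem follows. Its version with the constant $\lambda$ is [1, Theorem 1].

**Theorem 1.** System (4) has a unique fixed point $\hat x^\infty\in\mathbb R^{M-1}$, and $\hat x^\infty\le-\beta d$. For every initial condition $\hat x_0\in\mathbb R^{M-1}$, we have $\hat x_i\to\hat x^\infty$, and for every $i\ge1$,

$$
\|\hat x_i-\hat x^\infty\|_\infty\le\kappa\|\hat x_{i-1}-\hat x^\infty\|_\infty\le\lambda\|\hat x_{i-1}-\hat x^\infty\|_\infty ,
\tag{8}
$$

where, with $\overline x_0=\max\{0,\hat x_{1,0},\ldots,\hat x_{M-1,0}\}$,

$$
\lambda=1-\min\left\{\frac{2\alpha}{1-\alpha M+2\alpha},\ \frac{\beta\underline d}{\overline x_0-\log\frac{\alpha}{1-\alpha M+\alpha}+\beta\underline d}\right\}.
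$$

*Proof.* For $z\le0$, (5) gives $F(z)\le F(0)=0$. Hence $z\mapsto F(z)-\beta d$ maps the closed set $\{z\le-\beta d\}$ into itself, and it is a contraction there by Lemma 1. A contraction of a nonempty complete metric space into itself has a fixed point (Banach); call it $\hat x^\infty$.

Lemma 1 with $x=\hat x_{i-1}$ and $z=\hat x^\infty$ is the first inequality in (8). The second holds because $\kappa\le\lambda$ by (1). Since $\kappa<1$, every trajectory converges to $\hat x^\infty$, so there is no other fixed point. $\blacksquare$

**Remark 1 (The sign condition is needed).** Take $M=3$, $x=(2,2)\log K$ and $z=(\tfrac32,\tfrac52)\log K$. As $K\to\infty$, we have $e^{F_1(x)}\sim K/2$ and $e^{F_1(z)}\to2$. Hence $|F_1(x)-F_1(z)|/\|x-z\|_\infty\to2$. So $F$ need not be an $L_\infty$ contraction on the whole space, and the factor of two lost in passing from Hilbert's metric cannot be avoided for arbitrary pairs of points.

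**Remark 2 (The rate is sharp).** For given $\alpha$, $\beta$ and $M$, no constant smaller than $\kappa$ works in (8) for all $d$ and $\hat x_0$. To see this, rewrite (2) as

$$
e^{F_m(x)}=(1-w)e^{x_m}+w,\qquad w=\frac{1+S(x)}{K+S(x)}\in(0,1).
\tag{9}
$$

Every $z<0$ therefore satisfies $F(z)>z$, and it is the fixed point for the positive vector $d=(F(z)-z)/\beta$. Let $z_1\to0^-$ and $z_n\to-\infty$ for $n\ge2$. In (7) with $y=z$ and $m=1$, we get $S\to1$ and $A\to K$, so the derivative tends to $\kappa$. Starting from $\hat x_0=z+t\mathbb 1$ with small $t>0$ proves the claim.

### B. Fixed Point Value

Let $(\hat\mu_0^\infty,\ldots,\hat\mu_{M-1}^\infty)$ be the probability vector whose log-ratios are $\hat x^\infty$. The bounds of [1, Theorem 2] come from summing the fixed-point equations.

**Theorem 2.** With $a=1-\alpha M$,

$$
\hat\mu_0^\infty\ge\underline\mu\triangleq\frac{ae^{\beta\underline d}-1+\alpha}{a(e^{\beta\underline d}-1)}.
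$$

If $\underline\mu>0$, then also

$$
\hat\mu_0^\infty\le\overline\mu\triangleq\frac{(a-\alpha+\alpha/\underline\mu)e^{\beta\overline d}-1+\alpha}{a(e^{\beta\overline d}-1)}.
$$

*Proof.* Write $\mu=\hat\mu_0^\infty$. By (2), the fixed-point equations are

$$
e^{\beta d_m}(a+\alpha/\mu)\hat\mu_m^\infty=a\hat\mu_m^\infty+\alpha .
$$

Summing over $m$ and using $\underline d\le d_m\le\overline d$ gives

$$
e^{\beta\underline d}\,(a-\alpha+\alpha/\mu-a\mu)\le1-\alpha-a\mu\le e^{\beta\overline d}\,(a-\alpha+\alpha/\mu-a\mu).
$$

On the left, use $\alpha/\mu\ge\alpha$ and solve the resulting linear inequality to get $\mu\ge\underline\mu$. If $\underline\mu>0$, use $\alpha/\mu\le\alpha/\underline\mu$ on the right to get $\mu\le\overline\mu$. $\blacksquare$

The proviso $\underline\mu>0$ is not stated in [1, Theorem 2], but it cannot simply be dropped: both $\underline\mu$ and $\overline\mu$ tend to $-\infty$ as $\beta\to0$.

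## IV. From the Reference System to the Stochastic Filter

Because $x$ is arbitrary in Lemma 1, the lemma applies to the random trajectory wherever the noise takes it. This section uses the boundedness condition of [1].

**Assumption 2 (Bounded Fluctuation).** There is a constant $C>0$ such that $\|\boldsymbol\ell_i+d\|_\infty\le C$ almost surely.

Let $x_0$ be the log-ratio vector of the prior.

**Lemma 2.** Almost surely, for every $i$,

$$
\|\boldsymbol x_i-\hat x^\infty\|_\infty\le\kappa^i\|x_0-\hat x^\infty\|_\infty+\frac{\beta C}{1-\kappa}.
\tag{10}
$$

*Proof.* By (3),

$$
\boldsymbol x_i-\hat x^\infty=F(\boldsymbol x_{i-1})-F(\hat x^\infty)+\beta(\boldsymbol\ell_i+d).
$$

By Lemma 1, the norm of the right-hand side is at most $\kappa\|\boldsymbol x_{i-1}-\hat x^\infty\|_\infty+\beta C$. Iterating gives (10). $\blacksquare$

The instantaneous error probability is $p_i^e=\mathbb P[\max_m\boldsymbol x_{m,i}\ge0]$. Put $\overline x^\infty=\max_m\hat x_m^\infty<0$.

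Each $\boldsymbol\ell_{m,1}$ is bounded and has negative mean, so its moment generating function has negative derivative at zero. We may therefore fix $s>0$, independent of $\alpha$ and $\beta$, such that

$$
\rho\triangleq\max_m\mathbb E\big[e^{s\boldsymbol\ell_{m,1}}\big]<1.
$$

**Theorem 3.** For every $i$,

$$
p_i^e\le\frac{1}{-\overline x^\infty}\left(\kappa^i\|x_0-\hat x^\infty\|_\infty+\frac{\beta C}{1-\kappa}\right).
\tag{11}
$$

Moreover, whenever $0<\beta\le s$,

$$
\limsup_{i\to\infty}p_i^e\le\frac{\rho}{1-\rho}\,M(M-1)\,\alpha .
\tag{12}
$$

In particular, if $\beta=O(\alpha)$, then $\lim_{\alpha\to0}\limsup_{i\to\infty}p_i^e=0$.

*Proof.* An error at time $i$ forces $\|\boldsymbol x_i-\hat x^\infty\|_\infty\ge-\overline x^\infty$. Thus (11) follows from (10) and Markov's inequality.

For (12) we use an exponential drift function, a standard device (see, e.g., [8]). Put $q=s/\beta\ge1$ and $V(x)=\sum_me^{qx_m}$. By (9) and convexity of $t\mapsto t^q$,

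$$
V(F(x))\le V(x)+w\,\big(M-1-V(x)\big).
$$

If $S(x)\ge M-1$, Jensen's inequality gives $V(x)\ge M-1$, and the last term is non-positive. Otherwise $w\le M/(K+M-1)=\alpha M$, because $w$ increases with $S(x)$. In both cases,

$$
V(F(x))\le V(x)+\alpha M(M-1).
$$

Now $V(\boldsymbol x_i)=\sum_m e^{qF_m(\boldsymbol x_{i-1})}e^{s\boldsymbol\ell_{m,i}}$, and $\boldsymbol\ell_i$ is independent of $\boldsymbol x_{i-1}$. Hence

$$
\mathbb E[V(\boldsymbol x_i)]\le\rho\,\big(\mathbb E[V(\boldsymbol x_{i-1})]+\alpha M(M-1)\big).
$$

An error forces $V(\boldsymbol x_i)\ge1$, so

$$
p_i^e\le\mathbb E[V(\boldsymbol x_i)]\le\rho^iV(x_0)+\frac{\rho}{1-\rho}\,\alpha M(M-1).
$$

This proves (12). Finally, $\beta=O(\alpha)$ implies $\beta\le s$ for all sufficiently small $\alpha$. $\blacksquare$

**Remark 3.** The stochastic bounds in [1] use the constant

$$
\lambda_1=\max\left\{\kappa,\ 1-\frac{\beta\underline d}{2\log K+\beta C}\right\}\in[\kappa,1).
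$$

Replacing $\kappa$ by $\lambda_1$ can only increase the right-hand sides of (10) and (11). The results above therefore contain [1, Lemma 3 and Theorem 3].

## V. Conclusion and Future Work

The convergence theorem for the $\alpha\beta$-HMM follows from two properties of the prediction map. It preserves order when the lower point is non-positive, and it discounts constant shifts by the factor $\kappa$. Shifting downward combines these into a contraction toward the fixed point from every initial condition, with the best factor that is uniform in the data.

The comparison step uses only (5) and (6). A natural next question is which other transition models, including networked ones, have these two properties.
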